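# Learning and Quantal Response Equilibrium: A Proof Without Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nyarko (2001) showed that Bayesian learning leads to approximate quantal response equilibrium (QRE). His players have finitely many actions, independent types, and bounded or additively shocked payoffs. They best respond myopically, and true play is absolutely continuous with respect to their beliefs. We give a self-contained proof of his theorem with two simplifications. First, the Blackwell–Dubins theorem is replaced by one telescoping sum, split according to which of two probabilities is smaller. Second, his four conclusions are obtained together, with no appeal to continuity of the quantal response map.

*JEL Classification Numbers:* C72, C73, D83.

*Keywords:* Quantal Response Equilibrium, Bayesian Learning, Merging of Opinions.

## 1 Introduction

Nyarko (2001) connected the rational learning models of Kalai and Lehrer (1993) and Jordan (1995) with the equilibria of Fudenberg and Kreps (1993) and McKelvey and Palfrey (1995). His players have independent types, best respond myopically, and hold beliefs with respect to which the truth is absolutely continuous. His main result, Theorems 4.1A and 4.1B, says that ex ante play is then eventually an ε-QRE. So are beliefs, provided that players agree about third parties or that the shocks are additive and i.i.d. with a density.

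The original proof cites the merging theorem of Blackwell and Dubins (1962), which rests on the Radon–Nikodym and martingale convergence theorems. It then treats the four conclusions in four propositions, two of which cite a continuity lemma of Fudenberg and Kreps.

We simplify both stages. For the first, let $P$ be the truth and $Q$ a belief. A telescoping sum shows that the squared forecast errors at all histories $h$, weighted by $\min\{P(h),Q(h)\}$, add up to at most 2. The errors made where $P$ is smaller therefore have a finite sum $P$-almost surely. The others have a finite sum $Q$-almost surely, and hence $P$-almost surely by the definition of absolute continuity. That is the whole learning argument. For the second stage, we observe that once forecasts are accurate, *every* product distribution near true play is an approximate QRE. This gives all four conclusions.

The merging statement we prove is known. One-step merging was studied by Kalai and Lehrer (1994), and square summability of the errors goes back to Kabanov, Liptser and Shiryaev (1977). The use of the geometric mean $\sqrt{PQ}$ goes back to Kakutani (1948). Three earlier proofs are close to ours.

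- Vovk (1987, 2009) is the closest, and already treats the two measures symmetrically. He normalizes the geometric mean to build two betting strategies, one against each measure. Passing to almost sure merging then uses the almost sure boundedness of nonnegative martingales.
- Hutter and Muchnik (2007, Lemma 4) use Vovk's construction to bound the expected sum of errors directly. They assume $Q\ge wP$ for some $w>0$. Under absolute continuity alone this expectation can be infinite (Example 5.1).
- Miller and Sanchirico (1999) turn persistent disagreement into a sequence of uncorrelated bets, and argue from their long-run averages.

Our contribution to this stage is the passage to $\min\{P,Q\}$ and the resulting split, for which we know no earlier source. It makes a direct expectation bound work under absolute continuity alone. No betting strategy, martingale, maximal inequality, Radon–Nikodym theorem or law of large numbers is needed. In the second stage, the device of inserting actual behavior into an action rule comes from Nyarko's proof of his Proposition 5.2A. We apply it at an arbitrary distribution.

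Sections 2–4 set out Nyarko's model and theorem. Section 5 states the steps of the argument, and the appendix proves them. No result from the papers above is used in the proofs.

## 2 The Game with Payoff Shocks

### 2.1 The Static Game

There are finitely many players $i\in I=\{1,2,\dots\}$, at least two, with finite action sets $A^i$. Put $A=\prod_iA^i$ and $A^{-i}=\prod_{j\ne i}A^j$. Let $\mathcal A^i$ be the set of distributions on $A^i$, and let $\mathcal A$ and $\mathcal A^{-i}$ be the sets of product distributions on $A$ and $A^{-i}$.

In the game $\Gamma=\langle I,A,\mathcal E,r,u\rangle$, player $i$ observes a shock $e^i$ in a metric space $\mathcal E^i$. The shocks have law $r=\otimes_ir^i$. Her payoff $u^i(a^i,a^{-i},e^i)$ is Borel and extends to mixed actions by expectation. We assume that for some $K\ge1$,

$$|u^i(a^i,a^{-i},e^i)-u^i(a^i,c^{-i},e^i)|\le K\qquad\text{for all } i,\ a^i,\ a^{-i},\ c^{-i},\ e^i. \tag{1}$$

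This holds for the bounded payoffs that Nyarko assumes. It also holds in the *Additive Shocks Model* $\Gamma_{add}$, in which $\mathcal E^i=\mathbb R^{A^i}$, each $r^i$ has a density, and $u^i(a,e^i)=w^i(a)+e^i(a^i)$.

For distributions on a finite set, let

$$\|p-q\|=\max_D|p(D)-q(D)|=\tfrac12\sum_a|p(a)-q(a)|.$$

Taking marginals does not increase this distance, and $\|p\otimes p'-q\otimes q'\|\le\|p-q\|+\|p'-q'\|$. By (1),

$$|u^i(a^i,q,e^i)-u^i(a^i,q',e^i)|\le K\|q-q'\|\qquad\text{for } q,q'\in\mathcal A^{-i}. \tag{2}$$

### 2.2 Approximate Equilibria

An *action rule* is a Borel map $\alpha^i:\mathcal A^{-i}\times\mathcal E^i\to\mathcal A^i$. It is *ε-optimal* if, for every $q$ and $r^i$-almost every $e^i$, the payoff of $\alpha^i(q,e^i)$ against $q$ is within $\varepsilon$ of the maximum. At $\sigma\in\mathcal A$, a profile $\alpha$ of rules generates the play

$$\Delta(\alpha,\sigma)=\otimes_i\int\alpha^i(\sigma^{-i},e^i)\,dr^i .$$

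**Definition 2.1.** *A distribution $\sigma\in\mathcal A$ is an ε-QRE for $\Gamma$ if $\|\sigma-\Delta(\alpha,\sigma)\|\le\varepsilon$ for some profile $\alpha$ of ε-optimal rules. It is an ε-O QRE if $\alpha$ can moreover be chosen with $\Delta(\alpha,\sigma)=\sigma$. It is an ε-P QRE if $\alpha$ can be chosen 0-optimal.*

We call $p\in\mathcal A^i$ a *quantal response* to $q\in\mathcal A^{-i}$ if $p=\int s\,dr^i$ for a Borel map $s:\mathcal E^i\to\mathcal A^i$ that is a best reply to $q$ at almost every shock.

## 3 The Repeated Game

### 3.1 Types and Beliefs

Actions are chosen at dates $n=1,2,\dots$ and publicly observed. Let $H$ be the set of finite histories. Along a path $(a_1,a_2,\dots)\in A^\infty$, write $h_n=(a_1,\dots,a_n)$, with $h_0$ the empty history.

Before play, player $i$ learns her type $\tau^i$, which lies in a complete separable metric space $T^i$. Types have law $\nu=\otimes_i\nu^i$ on $T=\prod_iT^i$. Her date $n$ payoff $u^i_n(a,\tau^i)$ is Borel and satisfies (1), with one $K$ for all dates. After history $h$ she plays $f^i(\tau^i)(h)\in\mathcal A^i$, a Borel function of her type, randomizing independently of the others. Whatever her type, she expects the others to play $b^i(h)\in\mathcal A^{-i}$.

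Let $\mu^*$ be the true law of play and types, generated by $\nu$ and $(f^i)_{i\in I}$. Let $\mu^i$ be player $i$'s subjective law of play and her own type, generated by $\nu^i$, $f^i$ and $b^i$. These data form the Bayesian game $B$.

### 3.2 Shocks as Types

We say that $B$ *embeds* the repeated Additive Shocks Model $\Gamma^\infty_{add}$ if each type is a sequence $\tau^i=(e^i_1,e^i_2,\dots)$ of independent draws from $r^i$, and $u^i_n(a,\tau^i)=w^i(a)+e^i_n(a^i)$.

## 4 Convergence to QRE: The Main Results

There are two hypotheses.

**(BR)** For each $i$, $\nu^i$-almost every $\tau^i$, each $n$ and each history $h$ of length $n-1$, the mixed action $f^i(\tau^i)(h)$ is a best reply to $b^i(h)$ for the payoff $u_n^i(\cdot,\tau^i)$.

**(AC)** For each $i$, $\mu^*\ll\mu^i$.

We need (AC) only for the marginals on $A^\infty$.

At a history $h_{n-1}$ of positive $\mu^*$-probability, define the following.

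- $\pi^i_n$ is the law of $a^i_n$ under $\mu^*(\cdot\mid h_{n-1})$, and $\pi_n=\otimes_i\pi_n^i$ is true ex ante play.
- $b^i_n=b^i(h_{n-1})$ is the law of $a_n^{-i}$ under $\mu^i(\cdot\mid h_{n-1})$, and $\beta^i_n=\pi^i_n\otimes b^i_n$.
- $\nu_n$ is the law of the types under $\mu^*(\cdot\mid h_{n-1})$, and $\Gamma_n=\langle I,A,T,\nu_n,u_n\rangle$.

Beliefs are *common* if, for each $j$, all players other than $j$ hold the same forecast $\hat\pi^j_n$ of $a_n^j$. This is automatic with two players. We then put $\hat\pi_n=\otimes_j\hat\pi^j_n$, so that $\hat\pi_n^{-i}=b^i_n$.

Below, "eventually" means that on $\mu^*$-almost every path, for every $\varepsilon>0$, the assertion holds for all sufficiently large $n$.

**Theorem 4.1A (Nyarko).** *Assume (BR) and (AC).*

*(i) Eventually $\pi_n$ is an ε-QRE for $\Gamma_n$.*

*(ii) If beliefs are common, eventually $\hat\pi_n$ is an ε-QRE for $\Gamma_n$.*

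**Theorem 4.1B (Nyarko).** *Assume (BR) and (AC), and let $B$ embed $\Gamma^\infty_{add}$.*

*(i) Eventually $\pi_n$ is an ε-QRE for $\Gamma_{add}$.*

*(ii) Eventually every $\beta^i_n$, $i\in I$, is an ε-QRE for $\Gamma_{add}$.*

## 5 The Details

### 5.1 Forecasts Become Accurate

For a probability $P$ on $A^\infty$, let $P(h)$ be the probability that play begins with $h$. When $P(h)>0$, let $P_h(a)=P(ha)/P(h)$ be the forecast of the next action profile.

**Proposition 5.1.** *If $P\ll Q$ are probabilities on $A^\infty$, then $\sum_{n\ge0}\|P_{h_n}-Q_{h_n}\|^2<\infty$ holds $P$-almost surely.*

The proof splits this series in two and integrates one part under each measure. Integrating the whole series under $P$ would not work, as the following example shows.

**Example 5.1.** Let $Q$ be fair coin tossing on $\{0,1\}^\infty$. Under $P$, the date $n$ outcome is 1 with probability $n/(n+1)$ until the first 0 appears, and the coin is fair afterwards. A run of $n$ initial ones has $P$-probability $1/(n+1)$, so a 0 appears almost surely. On each event "the first 0 is at date $n$", $P$ is a multiple of $Q$. Hence $P\ll Q$. But the squared error after $n$ ones tends to $1/4$, so the series has infinite $P$-expectation.

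### 5.2 From Forecasts to Equilibrium

The next proposition is Bayes' rule. Conditioning on a history reweights each player's types separately, and in the additive model it says nothing about the current shock.

**Proposition 5.2.** *Assume (BR) and $\mu^*(h_{n-1})>0$. Then $\nu_n$ is a product measure, $\pi_n$ is the law of $a_n$ under $\mu^*(\cdot\mid h_{n-1})$, and each $\pi^i_n$ is a quantal response to $b^i_n$ in $\Gamma_n$. If $B$ embeds $\Gamma^\infty_{add}$, then $\pi^i_n$ is also a quantal response to $b^i_n$ in $\Gamma_{add}$.*

The last step is static: a best reply to one belief is nearly a best reply to any nearby belief.

**Proposition 5.3.** *In a game $\Gamma$ satisfying (1), let $\pi^i$ be a quantal response to $q_i\in\mathcal A^{-i}$ for each $i$. Let $\sigma\in\mathcal A$ and $\eta=2K\max_i\|\sigma^{-i}-q_i\|$. Then $\Delta(\alpha,\sigma)=\otimes_i\pi^i$ for some profile $\alpha$ of η-optimal rules.*

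### 5.3 The Sharper Equilibrium Notions

The three propositions above suffice for the main results. For completeness we also recover the refinements in Nyarko's Propositions 5.2A, 5.2B, 5.3A and 5.3B.

**Proposition 5.4.** *Assume (BR) and (AC).*

*(a) Eventually $\pi_n$ is an ε-O QRE for $\Gamma_n$.*

*(b) If beliefs are common, eventually $\hat\pi_n$ is an ε-P QRE for $\Gamma_n$.*

*(c) If $B$ embeds $\Gamma^\infty_{add}$, eventually $\pi_n$ and every $\beta^i_n$ are ε-P QREs for $\Gamma_{add}$.*

## 6 Conclusion

Under Nyarko's hypotheses, convergence to approximate QRE follows from the Cauchy–Schwarz inequality, Bayes' rule, and the fact that a nonnegative series with finite expectation converges almost surely.

The proof in Section 7.4 gives slightly more under the same hypotheses. The tolerance at date $n$ can be taken to be $4K\delta_n$, where $\delta_n$ is the players' total forecast error and $\sum_n\delta_n^2<\infty$ almost surely. Also, each $\beta^i_n$ is eventually an ε-QRE for $\Gamma_n$, even without common beliefs or additive shocks.

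## 7 Appendix: The Proofs

### 7.1 Proof of Proposition 5.1

For distributions $p,q$ on $A$, put $\rho=\sum_a\sqrt{p(a)q(a)}$. Since $|p-q|=|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$, the Cauchy–Schwarz inequality gives

$$\|p-q\|^2\le\tfrac14(2-2\rho)(2+2\rho)\le2(1-\rho). \tag{3}$$

Let $g(h)=\sqrt{P(h)Q(h)}$. Let $d(h)=\|P_h-Q_h\|^2$ if $g(h)>0$, and $d(h)=0$ otherwise. Applying (3) to $P_h$ and $Q_h$ and multiplying by $g(h)$ gives

$$\min\{P(h),Q(h)\}\,d(h)\ \le\ g(h)\,d(h)\ \le\ 2\Big(g(h)-\sum_{a\in A}g(ha)\Big). \tag{4}$$

If $g(h)=0$, every term in (4) is zero. Summed over the histories of length less than $N$, the right side telescopes and is at most $2g(h_0)=2$.

Along a path, write $\sum_{n\ge0}d(h_n)=S+S'$, where $S$ collects the terms with $P(h_n)\le Q(h_n)$ and $S'$ collects the rest. Integrating these nonnegative series term by term gives

$$E_P[S]+E_Q[S']=\sum_{h\in H}\min\{P(h),Q(h)\}\,d(h)\le2 .$$

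So $S$ is finite $P$-almost surely. Likewise $S'$ is finite $Q$-almost surely, and hence $P$-almost surely because $P\ll Q$. Finally, $P$-almost every path has $P(h_n)>0$, and so $Q(h_n)>0$, for all $n$. On such a path $S+S'$ is the series in the statement. ∎

### 7.2 Proof of Proposition 5.2

Fix $h_{n-1}=(a_1,\dots,a_{n-1})$ and put

$$L^i(\tau^i)=\prod_{m<n}f^i(\tau^i)(h_{m-1})(a^i_m),\qquad s^i(\tau^i)=f^i(\tau^i)(h_{n-1}).$$

Given the types, the history has probability $\prod_iL^i(\tau^i)$, and the next profile has law $\otimes_is^i(\tau^i)$. By Bayes' rule, $\nu_n=\otimes_i\nu^i_n$ with $d\nu^i_n=L^i\,d\nu^i/\int L^i\,d\nu^i$. The law of $a_n$ given the history is therefore the product of the distributions

$$\pi^i_n=\int s^i\,d\nu^i_n=\frac{\int s^iL^i\,d\nu^i}{\int L^i\,d\nu^i}. \tag{5}$$

By (BR), $s^i$ is a best reply to $b^i_n$ for $\nu^i$-almost every type, and hence for $\nu^i_n$-almost every type. So $\pi^i_n$ is a quantal response to $b_n^i$ in $\Gamma_n$.

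In the additive model, the best reply to a fixed belief is almost surely unique, because the shocks that produce a tie lie in finitely many hyperplanes. So by (BR), $f^i(\tau^i)(h_{m-1})$ is almost surely a function of $e^i_m$ alone. Up to null sets, $L^i$ thus depends only on $e^i_1,\dots,e^i_{n-1}$, while $s^i$ is the best reply to $b_n^i$ at the shock $e^i_n$. They are independent under $\nu^i$, so (5) becomes $\pi^i_n=\int s^i\,d\nu^i$. Since $e^i_n$ has law $r^i$, this is a quantal response to $b^i_n$ in $\Gamma_{add}$. ∎

### 7.3 Proof of Proposition 5.3

Write $\pi^i=\int s^i\,dr^i$, with $s^i$ almost surely a best reply to $q_i$. Set $\alpha^i(\sigma^{-i},\cdot)=s^i$. At every other belief, let $\alpha^i$ choose the first best reply in a fixed ordering of $A^i$. These rules are Borel, and $\Delta(\alpha,\sigma)=\otimes_i\pi^i$. By (2), replacing $q_i$ with $\sigma^{-i}$ changes the payoff of each action by at most $\eta/2$. Hence $\alpha^i$ is η-optimal. ∎

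### 7.4 Proof of Theorems 4.1A and 4.1B

Let $\delta_n=\sum_i\|b^i_n-\pi_n^{-i}\|$. For each $i$, apply Proposition 5.1 to the laws $P$ and $Q$ of play under $\mu^*$ and $\mu^i$. The marginals of $P_{h_{n-1}}$ and $Q_{h_{n-1}}$ on $A^{-i}$ are $\pi_n^{-i}$ (by Proposition 5.2) and $b_n^i$. So $\mu^*$-almost surely $\sum_n\delta_n^2<\infty$, and in particular $\delta_n\to0$.

Let $\sigma\in\mathcal A$ satisfy $\|\sigma-\pi_n\|\le\delta_n$. Then

$$\|\sigma^{-i}-b^i_n\|\le2\delta_n\qquad\text{for all } i. \tag{6}$$

Propositions 5.2 and 5.3 give $4K\delta_n$-optimal rules $\alpha$ with $\Delta(\alpha,\sigma)=\pi_n$. As $K\ge1$, it follows that $\sigma$ is a $4K\delta_n$-QRE for $\Gamma_n$. When $B$ embeds $\Gamma^\infty_{add}$, the same two propositions give this for $\Gamma_{add}$.

It remains to check that the distributions in the theorems lie within $\delta_n$ of $\pi_n$. This is trivial for $\pi_n$. Next, $\|\beta^i_n-\pi_n\|\le\|b^i_n-\pi^{-i}_n\|\le\delta_n$. Finally, with common beliefs, $\hat\pi_n=\hat\pi^1_n\otimes b^1_n$ and $\hat\pi^1_n$ is a marginal of player 2's belief $b^2_n$, so

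$$\|\hat\pi_n-\pi_n\|\le\|b^2_n-\pi_n^{-2}\|+\|b^1_n-\pi_n^{-1}\|\le\delta_n .$$

Since $\delta_n\to0$, all four assertions follow. ∎

### 7.5 Proof of Proposition 5.4

For (a), take $\sigma=\pi_n$ in Section 7.4, so that $\Delta(\alpha,\sigma)=\sigma$. For (b), take $\sigma=\hat\pi_n$. Then $\sigma^{-i}=b^i_n$ for all $i$, so $\eta=0$ in Proposition 5.3.

For (c), ties have probability zero, so each $q\in\mathcal A^{-j}$ has a unique quantal response $R^j(q)$ in $\Gamma_{add}$. At a given shock, a unique best reply to $q$ remains the unique best reply to all nearby beliefs. By bounded convergence $R^j$ is continuous; this is the fact Nyarko takes from Fudenberg and Kreps (1993, Lemma 7.3). Since $\mathcal A^{-j}$ is compact, $R^j$ is uniformly continuous.

Let $\sigma_n$ be $\pi_n$ or $\beta^i_n$. Proposition 5.2 gives $\pi^j_n=R^j(b^j_n)$, so (6) implies $\|R^j(\sigma_n^{-j})-\pi^j_n\|\to0$ almost surely. For any profile $\alpha$ of 0-optimal rules, therefore, almost surely

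$$\|\sigma_n-\Delta(\alpha,\sigma_n)\|\le\delta_n+\sum_j\|\pi^j_n-R^j(\sigma_n^{-j})\|\to0. \qquad ∎$$
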